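# Tight Budget Bounds for Racing Algorithms in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A *race* is a best-arm identification algorithm that samples all surviving arms equally and never revives an eliminated arm. Sequential Halving and Successive Rejects are races. At constant confidence they need $\Omega(H\log n)$ pulls in the worst case, where $n$ is the number of arms and $H$ is the sum of the inverse squared gaps. We determine how far any race can improve on this. For independent rewards in $[0,1]$, error probability $\delta\le 1/16$ and $h\ge1600n$, the smallest budget with which a race solves every instance with $H\le h$ is

$$\Theta\Big(h\log\tfrac1\delta+h\,\big(\log\tfrac1\delta\big)^{4/5}(\log n)^{1/5}\Big).$$

The lower bound allows arbitrary elimination rules and holds for Bernoulli rewards. The upper bound is attained by a variant of Sequential Halving that is given the budget and $\delta$, but not $H$. At constant confidence, the factor $\log n$ can therefore be lowered to $(\log n)^{1/5}$, and no race can lower it further.

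## 1. Introduction

Many algorithms for finding the best arm of a stochastic Multi-Armed Bandit (MAB) follow one pattern. They keep a set of candidates, sample the candidates uniformly, and from time to time discard some of them for good. We call such algorithms *races*. Races are the natural procedures when the alternatives are tested side by side and a discontinued alternative cannot be brought back.

Karnin, Koren & Somekh (2013) built two algorithms on this pattern. Their fixed budget algorithm, Sequential Halving, is a race. It divides the budget equally among $\log_2 n$ rounds, and so can exceed the problem complexity $H$ by a factor of $\log n$. Their fixed confidence algorithm, Exponential-Gap Elimination, exceeds $H$ only by a doubly-logarithmic factor. That algorithm is not a race, because arms dropped inside its Median Elimination subroutine are sampled again later.

This leaves open how well a race can do. One might expect that a good enough elimination rule reaches the doubly-logarithmic factor, or else that every race pays $\log n$. We show that with a fixed budget neither is true. At constant confidence the optimal worst-case factor is $(\log n)^{1/5}$, and we also determine its dependence on the confidence. In the fixed confidence setting, a short argument shows that races do pay $\log n$.

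### 1.1. Previous Work

Races go back to Paulson (1964) and Maron & Moore (1993). They include Successive Elimination and Median Elimination (Even-Dar et al., 2006) and Successive Rejects (Audibert et al., 2010). Hassidim et al. (2020) studied the same class under the name *elimination algorithms*, and found the optimal leading constant for $(\varepsilon,\delta)$-PAC identification within it. Their bounds are in terms of $n/\varepsilon^2$ and do not involve the gaps. Jamieson et al. (2013) proved an $\Omega(H\log n)$ lower bound for non-adaptive sampling.

For unrestricted algorithms the fixed confidence problem is well understood. A doubly-logarithmic factor is necessary (Jamieson et al., 2014). For Gaussian arms, the instance-wise complexity is given by the gap entropy (Chen et al., 2017; Aronow et al., 2026; Yao et al., 2026). Balagopalan et al. (2026) transfer fixed confidence guarantees to the fixed budget setting, up to logarithmic factors.

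In the fixed budget setting, Carpentier & Locatelli (2016) showed that a factor $\log n$ in the error exponent is unavoidable when one algorithm must serve a wide range of values of $T/H$, where $T$ is the budget. Wang et al. (2023) analyzed a race with data-dependent phase lengths, and Khair & Komiyama (2026) optimized the schedule of Successive Rejects. Both optimize the error exponent as $T\to\infty$ with $n$ fixed. We instead fix a target error probability, which the algorithm may know, and ask for the smallest budget. To our knowledge, no race was known to need only $o(H\log n)$ pulls on all instances at constant confidence, and no lower bound separated the worst-case budget of races from that of general algorithms by an unbounded factor.

Our main tool comes from statistics. Carpentier, Delattre, Roquain & Verzelen (2021) studied estimation of the smallest of $m$ Gaussian means when $k\le m/2$ of the means are known to attain it. They showed that the minimax error is of order $\log^2(m/k)/\log^{3/2}m$ times the noise level. Their upper bound inverts tests built from Chebyshev polynomials, and their lower bound uses moment matching in the manner of Lepski et al. (1999). This rate and both techniques are theirs. Lemmas 4.3, 4.4 and 5.1 are versions for bounded rewards, which we prove in full. Our contribution is the multi-level lower bound construction, the algorithm, and the analysis across scales that makes the two match.

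### 1.2. Overview of Our Approach

The following sketch is informal. Write $\lambda=\ln(1/\delta)$, and suppose that a race knows $H\le h$ and faces $m$ arms that look alike. It can justify discarding half of them in two ways.

First, it can spend about $h\lambda$ pulls. The bound on $H$ then guarantees that the best arm is in the better empirical half. Sequential Halving does this in every round. Second, it can wait for evidence that *some* arms are much better than the bulk. It need not know which arms these are, since the evidence may lie in the shape of the histogram of empirical means.

Our hard distribution has $D$ levels of arms, whose sizes fall by a factor $n^{1/(2D)}$ from one level to the next. Each level contributes about $h/D$ to the complexity. Each level also has a lower tail, chosen so that the better levels above it are hard to detect. By the rate quoted above, detection costs about $(h/D)\cdot\log n/D^4$ pulls. The two options cost the same when $D^5\approx\log n/\lambda$. The race must then pay $h\lambda$ at most of the levels, for a total of order $h\lambda D$.

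The algorithm runs Sequential Halving and, on the same samples, computes a lower confidence bound on the best mean. It uses this bound to discard arms ahead of schedule. Detection is slow only when many ranks share nearly the same gap, and Hölder's inequality limits the total cost of such stretches.

## 2. Background and Statement of Our Results

There are $n\ge2$ arms. Arm $i$ yields rewards in $[0,1]$ with mean $p_i$, and all samples are independent. An *instance* has a unique best arm. The gap $\Delta_i$ is the difference between the best mean and $p_i$, and

$$H=\sum_{i:\,\Delta_i>0}\Delta_i^{-2}.$$

Note that $H\ge n-1$. Throughout, $0<\delta\le1/16$ and $\lambda=\ln(1/\delta)$. All implied constants are absolute.

A **race** proceeds in steps. In each step it pulls every surviving arm once. Before the first step and after each step, it may permanently eliminate any proper subset of the survivors. The rule may be randomized and may use all past observations. The race ends when one arm remains, and outputs that arm. We consider two settings:

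- **Fixed confidence**: the race must output the best arm with probability at least $1-\delta$ on every instance.
- **Fixed budget**: the race makes at most $T$ pulls, whatever rewards it observes. We write $T^\star(n,h,\delta)$ for the least $T$ with which some race succeeds with probability at least $1-\delta$ on every instance with $H\le h$.

Our main result follows from Theorems 4.1 and 5.2.

**Theorem 2.1.** *For all $n\ge2$, $h\ge1600n$ and $\delta\le1/16$,*

$$T^\star(n,h,\delta)=\Theta\Big(h\big(\lambda+\lambda^{4/5}(\ln n)^{1/5}\big)\Big).$$

For comparison, Exponential-Gap Elimination finds the best arm, with probability at least $1-\delta$, within $O\big(\sum_i\Delta_i^{-2}\log(\delta^{-1}\log(2/\Delta_i))\big)$ pulls (Karnin et al., 2013, Theorem 3.1). Since $H\le h$ implies $\Delta_i\ge h^{-1/2}$, stopping it after $O(h(\lambda+\log\log h))$ pulls gives a fixed budget algorithm. For constant $\delta$ and $h$ polynomial in $n$, Theorem 2.1 therefore separates races from general algorithms. Table 1 summarizes this regime.

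| Setting | Races, previous bound | Races, optimal | General algorithms |
|---|---|---|---|
| Fixed $\delta$ | $O(\log n)$ | $\Theta(\log n)$ | $O(\log\log n)$ |
| Fixed $T$ | $O(\log n)$ | $\Theta((\log n)^{1/5})$ | $O(\log\log n)$ |

*Table 1.* Worst-case number of pulls over instances with $H\le h$, divided by $h$, for $\delta=1/16$ and $1600n\le h\le n^{O(1)}$. The previous bounds follow from Successive Elimination, truncated in the second row.

### 2.1. Chebyshev Polynomials

The Chebyshev polynomial $\mathcal T_J$ has degree $J$ and satisfies

$$\mathcal T_J(\cos\phi)=\cos J\phi,\qquad \mathcal T_J(\cosh v)=\cosh Jv,\qquad \mathcal T_{J+1}(x)=2x\mathcal T_J(x)-\mathcal T_{J-1}(x).$$

In particular $|\mathcal T_J|\le1$ on $[-1,1]$. If $\cosh v=1+z$ with $v\ge0$, then $1+\sqrt{2z}\le e^v\le e^{\sqrt{2z}}$. Hence

$$\tfrac12\big(1+\sqrt{2z}\big)^J\le \mathcal T_J(1+z)\le e^{J\sqrt{2z}}\qquad(z\ge0).\tag{1}$$

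The *nodes* of an interval are the images of the points $\cos(a\pi/J)$, $a=0,\dots,J$, under the increasing affine map from $[-1,1]$ onto the interval.

## 3. Fixed Confidence Setting

We start with the easier setting. The following bound shows that no race has the guarantee of Exponential-Gap Elimination. Its proof is the standard second moment argument for detecting one planted coordinate.

**Theorem 3.1.** *Let $n\ge4$, $0<\Delta\le1/2$ and $\delta\le1/16$, and consider any fixed confidence race. There is a Bernoulli instance, with one mean $\frac12+\Delta$ and all other means $\frac12$, on which the race makes at least $\frac1{16}H\ln n$ pulls with probability at least $\frac12$.*

*Proof.* Let $t=\lfloor\ln n/(8\Delta^2)\rfloor$, and let $P_0$ be the law of the first $t$ samples of all arms when every mean is $\frac12$. If the mean of arm $i$ is raised by any $\varepsilon>0$, that arm is eliminated with probability at most $\delta$. Letting $\varepsilon\to0$ shows that under $P_0$ each arm is eliminated within $t$ steps with probability at most $\delta$. By Markov's inequality, the event that at least $n/2$ arms are eliminated within $t$ steps has $P_0$-probability at most $1/8$.

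Let $P_1$ be the law when a uniformly random arm has mean $\frac12+\Delta$. Then

$$\chi^2(P_1\|P_0)=\frac{(1+4\Delta^2)^t-1}{n}\le n^{-1/2},$$

so the total variation distance is at most $\frac12n^{-1/4}\le\frac38$. Thus, for some position of the best arm, more than $n/2$ arms survive step $t$ with probability at least $\frac12$. Each of them is pulled at least $t+1$ times, and $H\le n/\Delta^2$. □

## 4. Fixed Budget Setting: The Lower Bound

A race with a budget need not be correct on arbitrarily hard instances, so it may discard arms without evidence against them. We show that it still cannot avoid a power of $\log n$.

**Theorem 4.1.** *There is a constant $c>0$ such that for all $n\ge2$, $h\ge1600n$ and $\delta\le1/16$, every race with budget*

$$T\le c\,h\big(\lambda+\lambda^{4/5}(\ln n)^{1/5}\big)$$

*errs with probability greater than $\delta$ on some Bernoulli instance with $H\le h$.*

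We first record a standard change of measure. The starting means in this lemma may have ties.

**Lemma 4.2.** *Run a race on Bernoulli arms. Suppose that arm $i$ has mean $\theta$, where $\frac14\le\theta<\theta+\varepsilon\le\frac34$, and is eliminated within $\lambda/(16\varepsilon^2)$ steps with probability at least $\frac12$. If its mean is raised to $\theta+\varepsilon$, it is eliminated with probability greater than $\delta$.*

*Proof.* Let $t=\lfloor\lambda/(16\varepsilon^2)\rfloor$, and let $E$ be the event that arm $i$ is eliminated within $t$ steps. This event is determined by the first $t$ samples of each arm and the random seed. Let $P$ and $P'$ be the laws before and after the change. We have $\chi^2(\mathrm{Ber}(\theta)\|\mathrm{Ber}(\theta+\varepsilon))\le16\varepsilon^2/3$, so Cauchy–Schwarz gives

$$\tfrac14\le P(E)^2\le P'(E)\,(1+16\varepsilon^2/3)^t\le P'(E)\,e^{\lambda/3}.$$

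Hence $P'(E)\ge\delta^{1/3}/4>\delta$. □

**The construction.** Put $N=\ln n$ and

$$D=\Big\lfloor\tfrac1{32}(N/\lambda)^{1/5}\Big\rfloor .$$

The construction and Lemmas 4.3 and 4.4 assume $D\ge1$, which implies $N\ge32^5$. Define

$$\rho=n^{1/(2D)},\qquad J=\lceil4N\rceil,\qquad \kappa=1600D^2 .$$

Then $J\le5N$ and $D\le\kappa\le N$. Also $\ln\rho\ge16N^{4/5}$, so $\rho\ge N^{100}$. For each level $s=1,\dots,D$, let

$$\alpha_s=\rho^{-s},\qquad \varepsilon_s^2=\frac{100\,n\alpha_s}{h},\qquad d_s=2\sqrt D\,\varepsilon_s,\qquad \tau_s=\frac{\lambda}{16\varepsilon_s^2},$$

$$\theta_s=\tfrac12-d_s,\qquad I_s=[\theta_s-\kappa d_s,\ \theta_s].$$

We have $d_1^2\le D/(4\rho)$ and $d_{s+1}=d_s/\sqrt\rho$. Therefore

$$(1+\kappa)d_1\le\tfrac14,\qquad (1+\kappa)d_{s+1}\le\tfrac12d_s .\tag{2}$$

So $I_1,\dots,I_D$ are disjoint subintervals of $[\frac14,\frac12]$, ordered from left to right.

Let $\nu_s$ be the distribution that puts mass $\frac12$ on $\theta_s$ and spreads the other half evenly over the $J+1$ nodes of $I_s$. Let $\Pi$ be the distribution consisting of $\sum_s\alpha_s\nu_s$, with the remaining mass placed at $0$.

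The next lemma shows that all levels above $s$ can be folded into level $s$ without changing the first $J$ moments.

**Lemma 4.3.** *For each $s$ there is a probability distribution $\Pi_s$ that agrees with $\Pi$ to the left of $I_s$, has all its remaining mass in $I_s$, and has the same moments as $\Pi$ up to degree $J$. Its mass in $I_s$ is at most $2\alpha_s$.*

*Proof.* The measure $\sigma=\sum_{s'>s}\alpha_{s'}\nu_{s'}$ has mass at most $2\alpha_s/\rho$ and is supported in $(\theta_s,\theta_s+d_s]$. Let $x_0>\dots>x_J$ be the nodes of $I_s$, with Lagrange basis polynomials $\varphi_0,\dots,\varphi_J$. Let $\sigma'$ be the signed measure with weight $\int\varphi_a\,d\sigma$ at $x_a$. Interpolation is exact up to degree $J$, so $\sigma$ and $\sigma'$ have the same moments of degrees $0,\dots,J$. Set $\Pi_s=\Pi-\sigma+\sigma'$. It remains to check that $\Pi_s$ is nonnegative.

To the right of $I_s$, the polynomial $\varphi_a$ has sign $(-1)^a$. The polynomial $\mathcal T_J$, rescaled to $I_s$, takes the value $(-1)^a$ at $x_a$. Hence it equals $\sum_a|\varphi_a|$ to the right of $I_s$. By (1), on the support of $\sigma$,

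$$|\varphi_a|\le\mathcal T_J(1+2/\kappa)\le e^{2J/\sqrt\kappa}\le e^{N/(4D)}=\sqrt\rho .$$

Each weight of $\sigma'$ therefore has absolute value at most $2\alpha_s/\sqrt\rho\le\alpha_s/(2(J+1))$. The distribution $\Pi$ has at least this much mass at each node. □

Matching moments make the two distributions indistinguishable for $\tau_s$ steps.

**Lemma 4.4.** *Draw a mean $p$, and then $t\le\tau_s$ Bernoulli samples with that mean. The laws of the samples under $p\sim\Pi$ and under $p\sim\Pi_s$ are within total variation distance $n^{-2}$.*

*Proof.* Encode the samples as signs $\xi_1,\dots,\xi_t$, and put $x=2p-1$. Given $p$, their density with respect to uniform signs is

$$\prod_{a=1}^t(1+x\xi_a)=\sum_{k=0}^t x^ke_k(\xi),$$

where $e_k$ is the elementary symmetric polynomial of degree $k$. Under uniform signs, $\mathbf E[e_k^2]=\binom tk$.

The distributions $\Pi$ and $\Pi_s$ agree outside $[\theta_s-\kappa d_s,\frac12]$. On this interval $|x|\le X:=4\kappa d_s$. So their $k$-th moments in $x$ are equal for $k\le J$, and differ by at most $2X^k$ for $k>J$. Moreover,

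$$eX^2t\le 4e\kappa^2D\lambda=4e\cdot1600^2D^5\lambda\le32^5D^5\lambda\le N\le J/4 .$$

The total variation distance is therefore at most

$$\sum_{k>J}X^k\binom tk^{1/2}\le\sum_{k>J}\Big(\frac{eX^2t}{k}\Big)^{k/2}\le2^{-J}\le n^{-2}.\qquad\square$$

We can now prove Theorem 4.1.

*Proof.* Suppose that a race with budget $T$ errs with probability at most $\delta$ on every Bernoulli instance with $H\le h$. We show that $T>\lambda h/32$, and that $T>\lambda hD/32000$ when $D\ge1$. These two bounds imply the theorem.

Assume first that $T\le\lambda h/32$. Give all arms mean $\frac12$, and let $\varepsilon^2=n/h$. Then $\lambda/(16\varepsilon^2)\ge2T/n$, so the budget forces at least $n/2$ arms to be eliminated within $\lambda/(16\varepsilon^2)$ steps. Some arm is thus eliminated by then with probability at least $\frac12$. Raising its mean by $\varepsilon$ gives an instance with $H\le h$, and Lemma 4.2 gives a contradiction.

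Now assume $D\ge1$ and $T\le\lambda hD/32000$. Draw the $n$ means independently from $\Pi$. The best arm may not be unique, but the race still respects its budget. Let $A$ be a uniformly random arm, independent of everything else, and define

$$q_s=\Pr[A\text{ is pulled more than }\tau_s\text{ times}\mid p_A=\theta_s].$$

We have $\Pr[p_A=\theta_s]\ge\alpha_s/2$ and $n\alpha_s\tau_s=\lambda h/1600$. Counting the expected number of pulls gives

$$T\ge\sum_{s=1}^D\frac{n\alpha_s}{2}\,q_s\tau_s=\frac{\lambda h}{3200}\sum_{s=1}^Dq_s .$$

Hence $q_s\le1/10$ for some $s$, which we now fix.

Arm $A$ is the output with probability $1/n$. Given $p_A=\theta_s$, it is therefore the output with probability at most $2/(n\alpha_s)\le2/\sqrt n$. Let $E$ be the event that $A$ is eliminated within $\tau_s$ steps. Then

$$\Pr[E\mid p_A=\theta_s]\ge0.9-2/\sqrt n .$$

Keep $p_A=\theta_s$, but draw the other means independently from $\Pi_s$. The event $E$ depends on at most $\tau_s$ samples of each arm. By Lemma 4.4, its probability drops by at most $1/n$.

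Raising $p_A$ by $\varepsilon_s$ would now make $A$ the unique best arm, in an instance of complexity

$$G=\sum_{i\ne A}(\theta_s+\varepsilon_s-p_i)^{-2}.$$

In that instance, a mean in $I_s$ has gap at least $\varepsilon_s$. By (2), a mean in $I_{s'}$ with $s'<s$ has gap at least $d_{s'}/2$, and a zero mean has gap at least $\frac14$. Consequently,

$$\mathbf E[G]\le\frac{2n\alpha_s}{\varepsilon_s^2}+\sum_{s'<s}\frac{4n\alpha_{s'}}{d_{s'}^2}+16n\le\frac h{50}+\frac h{100}+\frac h{100}=\frac h{25}.$$

By Markov's inequality, $E$ and $G\le h$ hold together with probability at least

$$0.9-2/\sqrt n-1/n-0.04\ge\tfrac12 .$$

So there is a choice of $A$ and of the means for which $G\le h$ and $E$ has conditional probability at least $\frac12$. Lemma 4.2 with $\varepsilon=\varepsilon_s$ gives a contradiction. □

**Remark 4.5.** Exactly uniform sampling is not essential. Suppose that an algorithm eventually eliminates every arm but its output. Suppose also that, for some $\gamma\ge1$, whenever it eliminates an arm with $t$ pulls, no arm has more than $\gamma t$ pulls. The event that an arm is eliminated after at most $\tau$ pulls then depends on at most $\tau$ of its own samples and $\gamma\tau$ samples of each other arm. With $D=\lfloor\frac1{32}(N/(\gamma\lambda))^{1/5}\rfloor$, Lemma 4.4 holds for $t\le\gamma\tau_s$. The same proof gives $T>\lambda hD/32000$ whenever $D\ge1$.

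Sequential Halving and Successive Rejects have a *fixed schedule*: the number of survivors after each step is set in advance. The usual argument of testing each checkpoint separately (see, e.g., Khair & Komiyama, 2026) shows that such races cannot match Theorem 4.1.

**Proposition 4.6.** *Let $h\ge1600n$ and $\delta\le1/16$. A race with a fixed schedule that errs with probability at most $\delta$ whenever $H\le h$ makes at least $\lambda h\lfloor\log_2n\rfloor/256$ pulls.*

*Proof.* Let $m\in[2,n]$ be a power of two. Give $m$ Bernoulli arms mean $\frac12$ and the others mean $0$. Raising one of the $m$ arms by $\varepsilon=\sqrt{2m/h}$ yields $H\le h/2+4n\le h$. By Lemma 4.2, more than $m/2$ arms must survive the first $\lambda h/(32m)$ steps. The steps numbered in $(\lambda h/(64m),\lambda h/(32m)]$ therefore cost at least $\lambda h/256$ pulls. These ranges are disjoint for different $m$. □

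## 5. Fixed Budget Setting: A Matching Algorithm

### 5.1. Estimating the Largest Mean

Exponential-Gap Elimination estimates the largest mean by calling Median Elimination. A race must estimate it from uniform samples. We use the following procedure, which we call MaxEstimate. It adapts the Chebyshev test of Carpentier et al. (2021) to arbitrary bounded rewards.

**Lemma 5.1.** *Let $m\ge2$ arms have means $q_1\ge\dots\ge q_m$. Let $\Lambda\ge1$, and let $t\ge\ln m$ be an even integer. From $t$ samples of each arm, one can compute a number $L$ such that with probability at least $1-2e^{-\Lambda}$, for all $k\le m$,*

$$q_k-C_0\sqrt{\frac1t\Big(\Lambda+\frac{\ln^4(10m/k)}{\ln^3m}\Big)}\ \le\ L\ \le\ q_1 .$$

*Here $C_0$ is an absolute constant.*

*Proof.* Put $u=\ln m$. If $u\le26\Lambda$, return the largest empirical mean minus $\sqrt{(u+\Lambda)/(2t)}$. Hoeffding's inequality and a union bound give $q_1-\sqrt{54\Lambda/t}\le L\le q_1$ with the required probability. From now on assume $u>26\Lambda$, and let $J=\lfloor u/13\rfloor\ge u/26$.

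*Localization.* Let $\hat q_i$ be the mean of the first $t/2$ samples of arm $i$. Define

$$w=\sqrt{2u/t},\qquad \hat q=\max_i\hat q_i,\qquad W=\{i:\hat q_i\ge \hat q-3w\}.$$

With probability at least $1-2/m$, we have $|\hat q_i-q_i|\le w$ for all $i$. Condition on first halves for which this holds. Let

$$f(q)=\frac{q-\hat q+4w}{5w},\qquad x_i=f(q_i).$$

Then $x_i\in[0,1]$ for $i\in W$, every arm with $x_i\ge\frac12$ lies in $W$, and $x_1\ge\frac35$.

*Moments.* Split the second half of each arm's samples into $J$ blocks of size $\lfloor t/(2J)\rfloor\ge t/(4J)$, and apply $f$ to each block mean. For $i\in W$, this gives $J$ independent variables with mean $x_i$ and variance at most $J/(50u)\le1$. The product of the first $j$ of them has mean $x_i^j$ and second moment at most $2^j$.

Let $M_j$ be the sum of these products over $i\in W$, with $M_0=|W|$. Its variance is at most $m2^J$. By Chebyshev's inequality,

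$$\Big|M_j-\sum_{i\in W}x_i^j\Big|\le m\,11^{-J}\quad\text{for all }j\le J,\tag{3}$$

except with probability $J\cdot242^J/m\le m^{-1/2}$. The total failure probability is at most $3m^{-1/2}\le2e^{-\Lambda}$.

*The estimate.* For $y\in[\frac12,1]$, let $Q_y(x)=\mathcal T_J(2x/y-1)$. The absolute values of the coefficients of $2x/y-1$ sum to at most $5$. By the recurrence for $\mathcal T_J$, those of $Q_y$ sum to at most $11^J$. Let $\hat Q_y$ be obtained from $Q_y$ by replacing each $x^j$ with $M_j$. By (3),

$$\Big|\hat Q_y-\sum_{i\in W}Q_y(x_i)\Big|\le m\quad\text{for all }y\in[\tfrac12,1].$$

Return $L=f^{-1}(\hat y)$, where

$$\hat y=\sup\Big(\{\tfrac12\}\cup\{y\in[\tfrac12,1]:\hat Q_y>2m\}\Big).$$

If $y\ge x_1$, then $Q_y(x_i)\le1$ for all $i\in W$, so $\hat Q_y\le2m$. Hence $\hat y\le x_1$ and $L\le q_1$.

For the other inequality, note that $Q_y\ge-1$ on $[0,1]$. For $y\le x\le1$, (1) gives

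$$Q_y(x)\ge\tfrac12\big(1+2\sqrt{x-y}\big)^J\ge\tfrac12e^{J\sqrt{x-y}}.$$

Fix $k$, and put $z=(\ln(10m/k)/J)^2$ and $y=x_k-z$. If $y\ge\frac12$, then arms $1,\dots,k$ lie in $W$, and each has $Q_y(x_i)\ge5m/k$. So $\hat Q_y\ge5m-m-m>2m$, and $\hat y\ge y$. If $y<\frac12$, then $\hat y\ge y$ by definition. In both cases $L\ge q_k-5wz$, and

$$5wz=O\Big(\frac{\ln^2(10m/k)}{\sqrt t\,u^{3/2}}\Big).\qquad\square$$

### 5.2. The Algorithm

Algorithm 1 follows the schedule of Sequential Halving, with a nominal cost of $B$ pulls per round. It also discards every arm whose upper confidence bound falls below the current estimate of the largest mean. These early eliminations save enough pulls to allow $B$ to be of order $T/(1+(\log n/\lambda)^{1/5})$, where Sequential Halving uses $T/\log_2n$. The absolute constant $C_1$ is fixed in the analysis.

> **Algorithm 1** Early Halving
>
> **input** budget $T$, confidence $\delta$
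>
> 1. Let $R=\lceil\log_2n\rceil$ and $\Lambda=4\lambda+\ln R$. Let $B$ be the largest power of two with $C_1B\big(1+(R/\lambda)^{1/5}\big)\le T$.
> 2. Let $m_r=2^{R-r}$ and $t_r=B/m_r$. Set $S_0=[n]$ and $L_{-1}=-\infty$.
> 3. **for** $r=0,1,\dots$, as long as $|S_r|>1$:
>    - Pull each $i\in S_r$ another $t_r$ times, and let $\hat p_i^r$ be the mean of these samples.
>    - If $t_r\ge R$, apply MaxEstimate with parameter $\Lambda$ to these samples, and let $L_r$ be the larger of its result and $L_{r-1}$. Otherwise let $L_r=L_{r-1}$.
>    - Let $S_r'=\{i\in S_r:\ \hat p_i^r+\sqrt{\Lambda/t_r}\ge L_r\}$.
>    - Let $S_{r+1}$ consist of the $\min\{m_{r+1},|S_r'|\}$ arms of $S_r'$ with the largest $\hat p_i^r$.
>
> **output** the remaining arm
>
> If $t_0<2$, if $S_r'$ is empty, or if the next round would exceed the budget, stop and output any current survivor.

The algorithm is a race, and it respects the budget. Since $|S_r|\le m_r$, it has at most $R$ rounds.

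**Theorem 5.2.** *There is a constant $C$ such that for all $n\ge2$ and $\delta\le1/16$, Algorithm 1 finds the best arm with probability at least $1-\delta$ on every instance satisfying*

$$T\ge C\,H\big(\lambda+\lambda^{4/5}(\ln n)^{1/5}\big).$$

For the analysis, order the arms so that $p_1>p_2\ge\dots\ge p_n$. We take $C$ large enough, in terms of $C_1$, that

$$B\ge256\lambda H.\tag{4}$$

Since $m_0<2n\le4H$, every $t_r$ is then a power of two that is at least $64\lambda$. We analyze the algorithm without its budget check, and show at the end that the check is not triggered. We generate the samples of every arm for every round $r<R$ in advance, so that $\hat p_i^r$ is always defined.

Let $g_r=\Delta_{\lceil m_r/4\rceil+1}$. Call arm $i$ *reliable* if

$$\hat p_i^r\ge p_i-\min\big\{g_r/4,\ \sqrt{\Lambda/t_r}\big\}\quad\text{for all }r<R.$$

The next lemma collects the events we need. Part (b) is the Markov inequality argument of Karnin et al. (2013).

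**Lemma 5.3.** *With probability at least $1-\delta$, all of the following hold.*

*(a) Every call to MaxEstimate satisfies the conclusion of Lemma 5.1.*

*(b) In every round, at most $m_{r+1}$ arms of $S_r$ have $\hat p_i^r\ge p_1-\frac34g_r$.*

*(c) In every round, at most $|S_r|/8$ arms of $S_r$ have $\hat p_i^r>p_i+\sqrt{\Lambda/t_r}$.*

*(d) For every $k\le n$, at least $k/2$ of the arms $1,\dots,k$ are reliable.*

*Proof.* The samples of round $r$ are independent of $S_r$, and $Re^{-\Lambda}=\delta^4$. So (a) fails with probability at most $2\delta^4$. By the inequalities of Hoeffding and Markov, (c) fails with probability at most $8Re^{-2\Lambda}\le8\delta^4$.

Let $\eta_r=\exp(-t_rg_r^2/8)$. For $m_r\ge8$, the $m_r/8$ arms numbered $m_r/8+2,\dots,m_r/4+1$ have gaps at most $g_r$. These ranges are disjoint and exclude arm 2. For $m_r\in\{2,4\}$ we have $g_r=\Delta_2$. Hence the numbers $x_r=m_r/(8Hg_r^2)$ sum to at most $1$. We use (4) and the inequality $e^{-a/x}\le xe^{-a}$, valid for $a\ge1\ge x>0$, to get

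$$\sum_r\eta_r\le\sum_re^{-4\lambda/x_r}\le\delta^4 .$$

An arm $i>\lceil m_r/4\rceil$ has $\hat p_i^r\ge p_1-\frac34g_r$ with probability at most $\eta_r$. Except with probability $4\eta_r$, fewer than $m_r/4$ such arms of $S_r$ do so. Together with the first $\lceil m_r/4\rceil$ arms, they number at most $m_r/2$. So (b) fails with probability at most $4\delta^4$.

Each arm is unreliable with probability at most $\sum_r\eta_r+Re^{-2\Lambda}\le2\delta^4$, independently of the other arms. So (d) fails with probability at most

$$\sum_{k\ge1}2^k(2\delta^4)^{k/2}\le3\delta^2 .$$

Finally, $14\delta^4+3\delta^2\le\delta$. □

Assume from now on that (a)–(d) hold. A reliable arm of $S_r$ with $p_i\ge L_r$ belongs to $S_r'$. If also $\Delta_i\le g_r/2$, then $\hat p_i^r\ge p_1-\frac34g_r$, and (b) shows that the arm is kept. Thus, for every reliable arm $i\in S_r$,

$$p_i\ge L_r\ \text{ and }\ \Delta_i\le g_r/2\quad\Longrightarrow\quad i\in S_{r+1}.\tag{5}$$

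Arm 1 is reliable by (d), and $L_r\le p_1$ by (a). So arm 1 is never eliminated, and it remains to bound the number of pulls.

For $4\le j\le\lfloor\log_2n\rfloor$, define

$$\beta_j=\Delta_{2^{j-3}},\qquad k_j=|\{i:\Delta_i\le \beta_j/2\}|,\qquad \ell_j=\log_2\frac{2^j}{k_j},\qquad a_j=\frac{2^j}{\beta_j^2}.$$

The count $k_j$ includes arm 1, and $\ell_j\ge3$. The arms numbered $2^{j-4}+1,\dots,2^{j-3}$ have gaps at most $\beta_j$, so

$$\sum_ja_j\le16H.\tag{6}$$

We next show that the set of survivors shrinks quickly once $t_r$ is large enough.

**Lemma 5.4.** *There is an absolute constant $C_2$ with the following property. Suppose that $2^j\le|S_r|<2^{j+1}$ with $j\ge4$, that $t_r\ge R$, and that*

$$t_r\ge C_2\,\beta_j^{-2}\big(\Lambda+\ell_j^4/j^3\big).$$

*Then $|S_{r+1}|\le|S_r|/4$.*

*Proof.* We first show that $L_r\ge p_1-\frac34\beta_j$. This is clear if $L_{r-1}>p_1-\beta_j/2$, so assume otherwise. For every $r'<r$ we then have $L_{r'}\le p_1-\beta_j/2$. We also have $m_{r'}\ge2^j$, and so $g_{r'}\ge \beta_j$. By (5), all reliable arms among $1,\dots,k_j$ belong to $S_r$.

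By (d), $S_r$ therefore contains at least $k=\lceil k_j/2\rceil$ arms with mean at least $p_1-\beta_j/2$. We have $\ln(10|S_r|/k)=O(\ell_j)$ and $\ln|S_r|\ge j\ln2$. For large enough $C_2$, the error term in Lemma 5.1 is at most $\beta_j/4$, which proves the claim.

Taking $C_2>64$ also ensures that $2\sqrt{\Lambda/t_r}<\beta_j/4$. An arm $i\ge2^{j-3}$ has $p_i\le p_1-\beta_j$, so it can belong to $S_r'$ only if $\hat p_i^r>p_i+\sqrt{\Lambda/t_r}$. By (c),

$$|S_r'|\le2^{j-3}+|S_r|/8\le|S_r|/4.\qquad\square$$

The exponent $1/5$ comes from the following deterministic inequality.

**Lemma 5.5.** *For every instance, $\sum_j\big(a_j\ell_j^4/j^3\big)^{1/5}=O\big((HR)^{1/5}\big)$.*

*Proof.* The sum is empty if $n<16$. Otherwise let $j_1=\lfloor\log_2n\rfloor$, and let $j_{b+1}$ be the largest $j\ge4$ with $\beta_j\le \beta_{j_b}/2$. Once there is no such index, set this and all later terms of the sequence to $0$. Let block $b$ consist of the indices $j\ge4$ with $j_{b+1}<j\le j_b$. Put

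$$y_b=j_b^{1/4}-j_{b+2}^{1/4},\qquad\text{so that}\qquad\sum_by_b\le2R^{1/4}.$$

Let $j$ lie in block $b$. Then $\beta_j>\beta_{j_b}/2$, so $a_j\le4\cdot2^{j-j_b}a_{j_b}$.

If $j_{b+2}>0$, then $\beta_{j_{b+2}}\le \beta_{j_b}/4<\beta_j/2$, and so $k_j\ge2^{j_{b+2}-3}$. This bound on $k_j$ is trivial if $j_{b+2}=0$. In both cases

$$\ell_j\le j-j_{b+2}+3\le4(j-j_{b+2}).$$

By concavity of $x^{1/4}$,

$$\frac{\ell_j}{j^{3/4}}\le16\big(j^{1/4}-j_{b+2}^{1/4}\big)\le16y_b .$$

Summing a geometric series shows that block $b$ contributes $O(a_{j_b}^{1/5}y_b^{4/5})$. By Hölder's inequality and (6),

$$\sum_ba_{j_b}^{1/5}y_b^{4/5}\le(16H)^{1/5}\big(2R^{1/4}\big)^{4/5}=O\big((HR)^{1/5}\big).\qquad\square$$

We can now prove Theorem 5.2.

*Proof.* Round $r$ costs $c_r=t_r|S_r|\le B$ pulls. Call it *slow* if $|S_{r+1}|>|S_r|/4$. After a slow round $c_{r+1}\le2c_r$, and after any other round $c_{r+1}\le c_r/2$. Summing these inequalities gives

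$$\sum_rc_r\le2B+4\sum_{r\text{ slow}}c_r .$$

We divide the slow rounds into three groups.

First, rounds with $|S_r|<16$ cost at most $16\sum_rt_r\le16B$ in total.

Second, since $t_0\ge\lambda$ and $t_r$ doubles, the number of rounds with $t_r<R$ is at most $1+\max\{0,\log_2(R/\lambda)\}$. They cost $O\big(B(1+(R/\lambda)^{1/5})\big)$ in total.

Third, consider the remaining slow rounds with $2^j\le|S_r|<2^{j+1}$, for a fixed $j\ge4$. By Lemma 5.4 and $c_r\le B$, each satisfies

$$2^jt_r\le\min\big\{B,\ C_2a_j(\Lambda+\ell_j^4/j^3)\big\}.$$

The $t_r$ are distinct powers of two, so these rounds together cost at most four times this minimum. We use $\min\{B,x+y\}\le x+B^{4/5}y^{1/5}$ and sum over $j$. By (6) and Lemma 5.5, the third group costs

$$O\big(H\Lambda+B^{4/5}(HR)^{1/5}\big).$$

By (4) we have $H\le B/\lambda$. Also $\Lambda/\lambda\le4+5(R/\lambda)^{1/5}$, since $\ln R\le5R^{1/5}$ and $\lambda\ge1$. The total cost is therefore

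$$O\Big(B\big(1+(R/\lambda)^{1/5}\big)\Big).$$

This bound used only (4), so its implied constant does not depend on $C_1$. Take $C_1$ to be that constant. On the event of Lemma 5.3 the total cost is then at most $T$, the budget check is never triggered, and the algorithm outputs arm 1. □

## 6. Summary and Discussion

We have determined, up to constant factors, the worst-case budget of algorithms that sample uniformly and eliminate permanently, for $\delta\le1/16$ and $h\ge1600n$. At constant confidence and polynomially bounded complexity, the overhead depends on how much freedom the algorithm has. A fixed schedule, as in Sequential Halving, costs a factor $\Omega(\log n)$. The best data-dependent schedule costs $\Theta((\log n)^{1/5})$. With revival, as in Exponential-Gap Elimination, the factor is $O(\log\log n)$. The overhead of races relative to $h\log(1/\delta)$ is bounded exactly when $\log(1/\delta)=\Omega(\log n)$.

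These results concern orders of growth. Our constants are large, and $(\log n)^{1/5}$ dominates $\log\log n$ only for extremely large $n$. We make no claim about performance at practical problem sizes.

Unlike Sequential Halving, our algorithm takes $\delta$ as an input. The lower bound of Carpentier & Locatelli (2016) rules out a single algorithm that achieves Theorem 5.2 for all $\delta$ at once. The best trade-off across a limited range of confidence levels remains open for races. Our analysis also uses independence between arms, which the analysis of Sequential Halving does not need. We do not know the optimal budget when the rewards within a step may be arbitrarily dependent.
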